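# STRONG CONVERGENCE OF GENERALIZED CONTRACTION-PROXIMAL POINT ALGORITHMS WITH LARGE STEP SIZES AND UNIFORMLY CONTINUOUS GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration

$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_n\,prox_{\lambda_ng}(I-\lambda_n\nabla f)x_n+e_n,\qquad \alpha_n+\beta_n+\mu_n=1,$$

for a solvable convex problem $\min(f+g)$ in a real Hilbert space, where $h$ is a contraction, $0<\mu_n\le1$ and $\nabla f$ is uniformly continuous. We prove strong convergence under explicit conditions on the errors and the parameters. No line search is used, and the step sizes $\lambda_n$ may be unbounded. If $\nabla f$ is $L$-Lipschitz and $e_n=0$, it suffices that $\sum\alpha_n=\infty$, $\limsup\mu_n\lambda_n<2/L$, $\alpha_n(\lambda_n+1/\lambda_n)/\mu_n\to0$, and that the steps are bounded or satisfy a slow growth condition. An example shows that this last requirement cannot be omitted. For Hölder or Lipschitz gradients and power-law parameters, our conditions are necessary and sufficient for convergence to the viscosity solution on the whole class of problems.

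*Keywords:* proximal gradient algorithm, viscosity approximation, strong convergence, large step sizes, Hölder continuous gradient.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the proper lower semicontinuous convex functions on $H$. We are concerned with the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

where $g\in\Gamma_0(H)$ and $f:H\to\mathbb R$ is convex and differentiable. Its solution set $S$ is assumed nonempty. For every $\lambda>0$, it is the fixed point set of $V_\lambda=prox_{\lambda g}(I-\lambda\nabla f)$.

If $\nabla f$ is $L$-Lipschitz, the method $x_{n+1}=V_{\lambda_n}x_n$ converges weakly for steps in a compact subset of $(0,2/L)$ [8]. To obtain strong convergence, Duan and Gao [10] combined relaxation with the viscosity method of Moudafi [15]:

$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n+e_n,\qquad\alpha_n+\beta_n+\mu_n=1. \tag{1.2}$$

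Here $h$ is a contraction. Their hypotheses are $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum\|e_n\|<\infty$ and

$$0<\liminf\mu_n\le\limsup\mu_n<1,\qquad 0<\liminf\lambda_n\le\limsup\lambda_n<2/L. \tag{1.3}$$

Perturbed, inertial and Tikhonov variants are treated in [13], [11] and [6]. Recently, Colao and Foglia [7] allowed $\lambda_n\to0$ with $\alpha_n/\lambda_n\to0$, in the case where $g=0$, $\beta_n=0$ and $h$ is constant. These works assume a Lipschitz gradient and steps of size at most $2/L$.

More is known about weak convergence. Under-relaxation permits steps up to $4/L$, even for cocoercive operators [3, 12]. For minimization, Salzo [17] obtained the condition $\sup\mu_n\lambda_n<2/L$ when both parameters are bounded away from zero. Non-Lipschitz gradients have been handled by line searches [17] and by adaptive steps [16]. For nonsmooth problems, Maingé [14] obtained strong convergence of a regularized projected subgradient method with vanishing steps.

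The usual proofs for (1.2) use nonexpansiveness, which is lost for large steps. For example, let $f(\xi,\zeta)=(\xi+\zeta)^2/4$ and let $g$ be the indicator function of $\mathbb R\times\{0\}$. For $\lambda\ge8$ and every $\mu>0$, the mapping $(1-\mu)I+\mu V_\lambda$ moves $(-1,2)$ farther from the only solution $0$.

In this paper we prove strong convergence of the unmodified algorithm (1.2) for uniformly continuous gradients and possibly unbounded steps (Theorem 2.1). In the Lipschitz case, for bounded or slowly growing steps, (1.3) is replaced by

$$\limsup_{n\to\infty}\mu_n\lambda_n<\frac2L,\qquad \frac{\alpha_n}{\mu_n}\Big(\lambda_n+\frac1{\lambda_n}\Big)\to0. \tag{1.4}$$

The requirement $\alpha_n\lambda_n/\mu_n\to0$ appears to be new. Without it, the anchor term and the large steps can together push the iterates along $S$, away from the viscosity solution. For power-law parameters and each Hölder exponent $\nu\in(0,1]$, Theorem 2.5 determines the exact region of convergence.

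Three ideas in the proof come from earlier work.

- The sum of a squared distance and a Bregman distance of $f$ is a Lyapunov function for the continuous proximal gradient dynamics [1, 2, 5]. Bolte [5] also obtains strong convergence of continuous gradient projection through a Tikhonov-type term. We use a discrete version of this function.
- Compensating the growth of the distance by the descent of $F$ is the approach of [17]. We use a Moreau envelope of $F$ instead, because $h$ can move the iterates out of $\operatorname{dom}g$.
- Lemma 1.3(i) is the inexact oracle device of [9].

We now collect the tools that we need.

**Lemma 1.1.** ([18]) *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_nb_n+\sigma_n$ for large $n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. If $b\ge0$ and $\limsup b_n\le b$, then $\limsup s_n\le b$.*

The case $b=0$ is in [18]. The general case follows by applying it to $\max\{s_n-b,0\}$.

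For $\varphi\in\Gamma_0(H)$ and $\eta>0$, the Moreau envelope is $\varphi_\eta(x)=\min_y\{\varphi(y)+\|x-y\|^2/(2\eta)\}$. The minimizer is $prox_{\eta\varphi}x$.

**Lemma 1.2.** ([4])

(i) *The envelope $\varphi_\eta$ is convex and has a $1/\eta$-Lipschitz gradient. If $\min\varphi=0$, then $\varphi_\eta\ge0$, and $\varphi_\eta$ has the same zeros as $\varphi$.*

(ii) *If $\nabla f$ is $L$-Lipschitz and $0<\lambda\le2/L$, then $V_\lambda$ is nonexpansive.*

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies

$$\omega(Rt)\le R\,\omega(t)\qquad(R\ge1,\ t\ge0). \tag{1.5}$$

We say that $\nabla\varphi$ has modulus $\omega$ if $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\omega(\|x-y\|)$ for all $x,y\in H$. Every uniformly continuous gradient on $H$ has a modulus. We write $L_\omega(t)=\omega(t)/t$.

**Lemma 1.3.** *Let $\varphi:H\to\mathbb R$ be convex, and let $\nabla\varphi$ have modulus $\omega$.*

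(i) *Let $t>0$, $L=L_\omega(t)$ and $\delta=Lt^2/2$. Then for all $x,y\in H$,*

$$\frac{\|\nabla\varphi(y)-\nabla\varphi(x)\|^2}{2L}-\delta\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta .$$

*If $\omega$ is linear, this holds with $\delta=0$.*

(ii) *If $\varphi\ge0$ and $0<\theta\le1$, then for all $v,a\in H$,*

$$\varphi(v+a)\le(1+\theta)\varphi(v)+2\|a\|\,\omega(\|a\|/\theta).$$

*Proof.* (i) Integrating $\omega(r)\le L\max\{t,r\}$ gives the upper bound. The function $\psi=\varphi-\langle\nabla\varphi(x),\cdot\rangle$ is minimal at $x$. Applying the upper bound to $\psi$ therefore gives

$$\psi(x)\le\psi\big(y-\nabla\psi(y)/L\big)\le\psi(y)-\|\nabla\psi(y)\|^2/(2L)+\delta,$$

which is the lower bound. For linear $\omega$, let $t\to0$.

(ii) Put $b=a/\theta$. By convexity and (1.5),

$$\varphi(v+b)+\varphi(v-b)-2\varphi(v)\le\langle\nabla\varphi(v+b)-\nabla\varphi(v-b),b\rangle\le2\|b\|\omega(\|b\|).$$

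Now use $\varphi(v-b)\ge0$ and $\varphi(v+a)\le(1-\theta)\varphi(v)+\theta\varphi(v+b)$. □

## 2. Main results

In this section $\nabla f$ has modulus $\omega$, and $h:H\to H$ is a contraction with constant $\tau\in[0,1)$. We denote by $z$ the fixed point of $P_Sh$, where $P_S$ is the projection onto $S$. Equivalently, $z$ is the unique point of $S$ with

$$\langle h(z)-z,\tilde x-z\rangle\le0\qquad\text{for all }\tilde x\in S. \tag{2.1}$$

The parameters satisfy $\alpha_n\in(0,1)$, $\mu_n\in(0,1]$, $\lambda_n>0$ and $\beta_n=1-\alpha_n-\mu_n$. We put

$$w_n=\mu_n\lambda_n,\qquad\gamma_n=\frac{\mu_n\lambda_n}{1+\lambda_n}\le\min\{\mu_n,w_n\},\qquad\kappa_n=(1-\mu_n)\lambda_n .$$

**Theorem 2.1.** *Assume that:*

(a) $\sum\alpha_n=\infty$ *and* $\alpha_n/\gamma_n\to0$;

(b) $\lambda_n\,\omega(\alpha_n/\mu_n)\to0$;

(c) $\limsup_{n}w_nL_\omega(\varepsilon\sqrt{\alpha_n\mu_n})<2$ *for every* $\varepsilon>0$;

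(d) $e_n=e_n'+e_n''$, *where* $\|e_n'\|/\alpha_n\to0$ *and* $\sum(1+\lambda_n)\|e_n''\|<\infty$;

(e) *at least one of the following holds:*

- (e1) $\omega(t)=Lt$ *and* $\sup_n\lambda_n<\infty$;
- (e2) $\limsup_n(\kappa_{n+1}-\kappa_n)/w_n\le0$.

*Then, for every $x_0\in H$, the sequence (1.2) converges strongly to $z$.*

*Proof.* **Step 1. Normalization and the key estimate.** Replace $f$ by $f-f(z)-\langle\nabla f(z),\cdot-z\rangle$ and $g$ by $g-g(z)+\langle\nabla f(z),\cdot-z\rangle$. This does not change $V_\lambda$, $S$ or $\omega$. Since $-\nabla f(z)\in\partial g(z)$, we may thus assume that

$$f\ge0,\qquad g\ge0,\qquad f(z)=g(z)=0,\qquad\nabla f(z)=0.$$

Put $y_n=V_{\lambda_n}x_n$, $d_n=y_n-x_n$, $v_n=x_n+\mu_nd_n$ and $p_n=\nabla f(x_n)$. We omit the index $n$ when no confusion can arise. As $-d/\lambda-p\in\partial g(y)$,

$$g(y)\le g(x')-\langle d/\lambda+p,\,y-x'\rangle\qquad(x'\in H). \tag{2.2}$$

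We have $\|v-z\|^2=\|x-z\|^2+2\mu\langle d,y-z\rangle-\mu(2-\mu)\|d\|^2$. Hence (2.2) with $x'=z$ gives

$$\|v-z\|^2\le\|x-z\|^2-2wg(y)-2w\langle p,x-z\rangle-2w\langle p,d\rangle-\mu(2-\mu)\|d\|^2. \tag{2.3}$$

In Steps 2 and 3 we choose:

- a convex function $\Psi\ge0$ with $\Psi(z)=0$, whose gradient has a modulus $\tilde\omega$;
- a continuous convex function $G\ge0$ whose zero set is $S$;
- numbers $k_n\ge0$ such that

$$k_{n+1}=O(1+\lambda_n),\qquad k_{n+1}\,\tilde\omega(\alpha_n/\gamma_n)\to0. \tag{2.4}$$

With these choices we define

$$s_n=\|x_n-z\|^2+k_n\Psi(x_n),$$

$$D_n=\gamma_n\big[G(x_n)+k_n\Psi(x_n)+k_{n+1}\Psi(v_n)\big]+\|v_n-x_n\|^2 .$$

We shall show that for every $\varepsilon>0$ there is $c\in(0,1]$ such that

$$\|v_n-z\|^2+k_{n+1}\Psi(v_n)+cD_n\le s_n+\varepsilon\alpha_n\qquad\text{for all large }n. \tag{2.5}$$

**Step 2. Proof of (2.4) and (2.5) under (e2).** Take $\Psi=f$, $\tilde\omega=\omega$, $k_n=2\kappa_n$ and $G=f+g_1$, where $g_1$ is the Moreau envelope of $g$.

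By (e2), $k_{n+1}\le k_n+\rho_nw_n$ with $0\le\rho_n\to0$. In particular $k_{n+1}\le3\lambda_n$ for large $n$. By (1.5), (a) and (b),

$$\lambda_n\omega(\alpha_n/\gamma_n)\le(1+\lambda_n)\,\omega(\alpha_n/\mu_n)\to0 .$$

This proves (2.4).

Let $\varepsilon_1=\sqrt{\varepsilon/5}$. At index $n$ we apply Lemma 1.3(i) with $t=\varepsilon_1\sqrt{\alpha_n\mu_n}$, so that $L$ and $\delta$ depend on $n$. By (c), there is $\theta\in(0,1)$ with $wL\le2-2\theta$ for large $n$. Then $\lambda\delta\le\varepsilon_1^2\alpha$. The lemma gives

$$f(x)\ge\frac{\|p\|^2}{2L}-\delta,\qquad f(v)\le f(x)+\mu\langle p,d\rangle+\frac{L\mu^2}2\|d\|^2+\delta, \tag{2.6}$$

and

$$\langle p,x-z\rangle\ge f(x)+\frac{\|p\|^2}{2L}-\delta\ge\theta f(x)+(2-\theta)\frac{\|p\|^2}{2L}-2\delta .$$

Insert the last bound in (2.3) and add $2\kappa$ times the second inequality of (2.6). Since $w-\kappa\mu=\mu w$ and $4w+2\kappa\le4\lambda$, we obtain

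$$\|v-z\|^2+k_nf(v)\le s_n-2wg(y)-2\theta wf(x)-Q+4\varepsilon_1^2\alpha,$$

where

$$Q=\frac{(2-\theta)w}L\|p\|^2+2\mu w\langle p,d\rangle+\mu\big(2-\mu-(1-\mu)wL\big)\|d\|^2 .$$

Minimizing this expression over $p$ gives

$$Q\ge\mu\Big[2-\mu-wL\Big(1-\mu+\frac\mu{2-\theta}\Big)\Big]\|d\|^2\ge\mu(2-\mu)\Big(1-\frac{wL}{2-\theta}\Big)\|d\|^2\ge\frac\theta2\mu\|d\|^2 .$$

With $\Delta=wg(y)+wf(x)+\mu\|d\|^2$, it follows that

$$\|v-z\|^2+k_nf(v)+\frac\theta2\Delta\le s_n+4\varepsilon_1^2\alpha. \tag{2.7}$$

By (2.6) and Young's inequality, $f(v)\le2f(x)+L\mu^2\|d\|^2+2\delta$. Hence $wf(v)\le2\Delta+2\varepsilon_1^2\alpha$. Also $G(x)\le f(x)+g(y)+\|d\|^2/2$, so $\gamma G(x)\le\Delta$. For large $n$ we therefore have

$$D_n\le4\Delta+3wf(v)\le10\Delta+6\varepsilon_1^2\alpha,\qquad(k_{n+1}-k_n)f(v)\le\frac\theta4\big(\Delta+\varepsilon_1^2\alpha\big).$$

Together with (2.7), these inequalities give (2.5) with $c=\theta/40$.

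**Step 3. Proof of (2.4) and (2.5) under (e1).** Let $\Lambda=\sup\lambda_n$, and choose $\theta\in(0,1)$ with $w_nL\le2-2\theta$ for large $n$. Define $\eta$ and $K$ by

$$\frac1\eta=\frac{9L^2\Lambda}\theta+\frac\theta\Lambda,\qquad K=\frac{4\Lambda(\Lambda L+1)}\theta .$$

Take $\Psi=G=F_\eta$, $\tilde\omega(t)=t/\eta$ and $k_n=K$. Then (2.4) follows from (a).

We have $\langle p,x-z\rangle\ge f(x)$ and $f(y)\le f(x)+\langle p,d\rangle+\frac L2\|d\|^2$. So (2.3) yields

$$\|v-z\|^2\le\|x-z\|^2-2wF(y)-\mu(1-\lambda L)\|d\|^2. \tag{2.8}$$

Put $\bar x=prox_{\eta F}x$ and $r=x-\bar x$, so that $\Psi(x)=F(\bar x)+\|r\|^2/(2\eta)$.

Suppose first that $\lambda L\le1/2$. Then $T=(1-\mu)I+\mu V_\lambda$ is nonexpansive. Inequality (2.2), written for the step from $\bar x$ with $x'=\bar x$, and Lemma 1.3(i) give $F(V_\lambda\bar x)\le F(\bar x)$. By convexity, $F(T\bar x)\le F(\bar x)$. Hence

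$$\Psi(v)\le F(T\bar x)+\frac{\|Tx-T\bar x\|^2}{2\eta}\le\Psi(x).$$

Suppose next that $\lambda L>1/2$, and put $q=y-\bar x=d+r$. By the convexity of $g$, Lemma 1.3(i) and (2.2) with $x'=\bar x$,

$$\begin{aligned}F(\bar x+\mu q)-F(\bar x)&\le\mu\big[g(y)-g(\bar x)+\langle\nabla f(\bar x),q\rangle\big]+\frac{L\mu^2}2\|q\|^2\\&\le\mu\Big[-\frac{1-wL/2}\lambda\|q\|^2+\Big(\frac1\lambda+L\Big)\|r\|\|q\|\Big]\\&\le\mu\Big[-\frac\theta\Lambda\|q\|^2+3L\|r\|\|q\|\Big].\end{aligned}$$

Moreover $v-(\bar x+\mu q)=(1-\mu)r$ and $(1-\mu)^2\le1-\mu$. Using $\bar x+\mu q$ as a competitor in the definition of $\Psi(v)$, and then Young's inequality, we get

$$\begin{aligned}\Psi(v)-\Psi(x)&\le\mu\Big[-\frac\theta\Lambda\|q\|^2+3L\|r\|\|q\|-\frac{\|r\|^2}{2\eta}\Big]\\&\le-\frac{\mu\theta}{2\Lambda}\big(\|q\|^2+\|r\|^2\big)\le-\frac{\mu\theta}{4\Lambda}\|d\|^2 .\end{aligned}$$

In both cases, (2.8) and the choice of $K$ give

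$$\|v-z\|^2+K\Psi(v)+2wF(y)+\frac\mu2\|d\|^2\le s_n .$$

In both cases we also have $\Psi(v)\le\Psi(x)\le F(y)+\|d\|^2/(2\eta)$. Thus $D_n$ is at most a fixed multiple of $wF(y)+\mu\|d\|^2$, and (2.5) follows.

**Step 4. The anchor, the errors and boundedness.** Fix $\varepsilon>0$ and take $c$ from (2.5). Put

$$a_n=\alpha_n(h(x_n)-x_n)+e_n',\qquad u_n=v_n+a_n,\qquad\hat s_n=\|u_n-z\|^2+k_{n+1}\Psi(u_n),$$

so that $x_{n+1}=u_n+e_n''$. Let $R_n=1+\|x_n-z\|$ and $P_n=2\langle h(z)-z,x_n-z\rangle$. There is a constant $C\ge1$ with $\|a_n\|\le C\alpha_nR_n$. Young's inequality and the contraction property give

$$\|u-z\|^2\le\|v-z\|^2+c\|v-x\|^2+2\langle a,x-z\rangle+(1+1/c)\|a\|^2,$$

$$2\langle a,x-z\rangle\le-2(1-\tau)\alpha\|x-z\|^2+\alpha P_n+2\|e_n'\|R_n .$$

Lemma 1.3(ii), with $c\gamma_n$ in place of $\theta$, and (1.5) give

$$\Psi(u)\le(1+c\gamma)\Psi(v)+\frac{2C^2}c\,\alpha R_n^2\,\tilde\omega(\alpha/\gamma).$$

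Combine these three inequalities with (2.4), (2.5) and (d). We obtain a sequence $\epsilon_n\to0$ such that, for large $n$,

$$\hat s_n\le s_n-2(1-\tau)\alpha\|x-z\|^2-c\gamma k_n\Psi(x)-c\gamma G(x)+\alpha\big(P_n+\varepsilon+\epsilon_nR_n^2\big).$$

We have $R_n^2\le2+2s_n$, and eventually $c\gamma_n\ge2\alpha_n$. Hence, for large $n$,

$$\hat s_n\le\big(1-(1-\tau)\alpha_n\big)s_n+\alpha_n\Big[P_n-c\frac{\gamma_n}{\alpha_n}G(x_n)+2\varepsilon\Big]. \tag{2.9}$$

Since $\nabla\Psi(z)=0$, convexity and (1.5) give

$$\Psi(u_n+e_n'')-\Psi(u_n)\le\tilde\omega(1)\big(1+\|u_n-z\|+\|e_n''\|\big)\|e_n''\| .$$

By (2.4) and (d), there is therefore a summable sequence $\sigma_n\ge0$ with

$$s_{n+1}\le\hat s_n+\sigma_n(1+\hat s_n). \tag{2.10}$$

Now $P_n\le\frac{1-\tau}2s_n+\frac2{1-\tau}\|h(z)-z\|^2$. So (2.9) gives a constant $M$ with $\hat s_n\le\max\{s_n,M\}$ for large $n$. Then $1+s_{n+1}\le(1+\sigma_n)\max\{1+s_n,1+M\}$. Consequently $\{s_n\}$, $\{\hat s_n\}$ and $\{x_n\}$ are bounded.

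**Step 5. Convergence.** We claim that

$$\limsup_{n\to\infty}\Big[P_n-c\frac{\gamma_n}{\alpha_n}G(x_n)\Big]\le0 .$$

Otherwise the bracket is at least some $b>0$ along a subsequence, and we may assume that $x_n$ converges weakly to a point $\tilde x$ along it. As $\{P_n\}$ is bounded and $\gamma_n/\alpha_n\to\infty$, we get $G(x_n)\to0$ along this subsequence. By weak lower semicontinuity, $G(\tilde x)=0$, so $\tilde x\in S$. But then (2.1) gives $b\le\lim P_n=2\langle h(z)-z,\tilde x-z\rangle\le0$, a contradiction.

Lemma 1.1, (2.9) and (2.10) now give $\limsup s_n\le2\varepsilon/(1-\tau)$. The sequence $\{s_n\}$ does not depend on $\varepsilon$. Hence $s_n\to0$, and so $x_n\to z$. □

When $\omega(t)=Lt$, conditions (a)–(c) amount to $\sum\alpha_n=\infty$ and (1.4). This gives the following statement.

**Corollary 2.2.** *Let $\nabla f$ be $L$-Lipschitz. Assume $\sum\alpha_n=\infty$, (1.4) and (d). If $\{\lambda_n\}$ is bounded or (e2) holds, then $x_n\to z$ strongly.*

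**Remark 2.3.** Corollary 2.2 contains the exact and inexact results of [10] under (1.3), and the deterministic convergence theorem [7, Theorem 3.4]. In particular, the bound $\limsup\lambda_n<2/L$ in (1.3) can be replaced by $\limsup\mu_n\lambda_n<2/L$ with no additional hypothesis.

The next result gives one schedule that works for all Hölder exponents and constants, with an arbitrary fixed step.

**Corollary 2.4.** *Let $\lambda_n=\lambda>0$, $\alpha_n=1/(n+3)$, $\mu_n=\log(n+3)/(n+3)$ and $\sum\|e_n\|<\infty$. If $\omega(t)=Lt^\nu$ for some $L>0$ and $\nu\in(0,1]$, then $x_n\to z$ strongly.*

*Proof.* Conditions (a), (b) and (d) are immediate. The expression in (c) is $O(n^{-\nu}\log n)$. The quotient in (e2) equals $1-\mu_{n+1}/\mu_n$, which tends to $0$. □

We now show that Theorem 2.1 is exact for power-law parameters.

**Theorem 2.5.** *Fix $L>0$ and $\nu\in(0,1]$. Let*

$$\alpha_n=\alpha_0(n+1)^{-a},\qquad\mu_n=\mu_0(n+1)^{-b},\qquad\lambda_n=\lambda_0(n+1)^{l},$$

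*where $a,b\ge0$, $l\in\mathbb R$, $\alpha_0,\mu_0,\lambda_0>0$ and $\alpha_0+\mu_0<1$. Then (1.2) with $e_n=0$ converges strongly to $z$ for all $H,f,g,h,x_0$ as above with $\omega(t)=Lt^\nu$ if and only if the following three conditions hold:*

(i) $\max\{b,\,b-l\}<a\le1$;

(ii) $l<\nu(a-b)$;

(iii) *either* $2(b-l)>(1-\nu)(a+b)$, *or else* $\nu=1$, $l=b$ *and* $\mu_0\lambda_0<2/L$.

*If one of them fails, there is a counterexample in $\mathbb R$ or $\mathbb R^2$ with constant $h$.*

*Proof.* Conditions (i), (ii) and (iii) give (a), (b) and (c), respectively. Also $\kappa_{n+1}-\kappa_n=O(\lambda_n/n)=o(w_n)$, because $b<1$. So sufficiency follows from Theorem 2.1. We prove necessity in five steps.

**Step 1. Condition (i) is necessary.** Take $H=\mathbb R$, $f=0$, $h\equiv1$ and $x_0=0$.

If $a>1$, take $g=0$. Then $z=1$, but $1-x_n=\prod_{k<n}(1-\alpha_k)$ does not tend to $0$.

If $a\le1$ and $a\le\max\{b,b-l\}$, then $\gamma_n=O(\alpha_n)$. Take $g(x)=x^2/2$. Then $z=0$ and $x_{n+1}-x_n=\alpha_n(1-x_n)-\gamma_nx_n$. If $x_n\to0$, this difference is eventually at least $\alpha_n/2$, which contradicts $\sum\alpha_n=\infty$.

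From now on we assume (i), and we put $A_N=\sum_{n\le N}\alpha_n$. Thus $A_N\to\infty$.

**Step 2. A family of planar problems.** For $\sigma\in[\nu,1]$, let $\phi_\sigma$ be the convex function on $\mathbb R$ with

$$\phi_\sigma(0)=0,\qquad\phi_\sigma'(\xi)=\tfrac L2\operatorname{sgn}(\xi)\min\{|\xi|,1\}^\sigma .$$

Then $|\phi_\sigma'(\xi)-\phi_\sigma'(\xi')|\le L\min\{|\xi-\xi'|,1\}^\sigma\le L|\xi-\xi'|^\nu$.

On $\mathbb R^2$ take $f(\xi,\zeta)=\phi(\xi)$ with $\phi=\phi_\sigma$, and $h\equiv(u,0)$. For $\rho,B>0$ take

$$g(\xi,\zeta)=\frac{B\,|\xi|^{1+\rho}}{(1+\rho)(1+\zeta)^\rho}\qquad(\zeta>-1),$$

with $g(0,-1)=0$ and $g=+\infty$ elsewhere. This is a translate of the closed perspective of a convex function, so $g\in\Gamma_0(\mathbb R^2)$. We have $S=\{0\}\times[-1,\infty)$ and $z=0$.

Let $\zeta\ge0$ and $(y,y')=V_\lambda(\xi,\zeta)$. Since $g$ is nonincreasing in its second variable, $y'\ge\zeta$. So $g$ is differentiable at $(y,y')$. Put $t=y/(1+y')$, $B'=B\rho/(1+\rho)$ and $[t]^\rho=\operatorname{sgn}(t)|t|^\rho$. The optimality conditions of the proximal step give $y'=\zeta+\lambda B'|t|^{1+\rho}$ and

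$$y+\lambda B[t]^\rho=\xi-\lambda\phi'(\xi),\qquad y=\big(1+\zeta+\lambda B'|t|^{1+\rho}\big)t . \tag{2.11}$$

In particular $y$, $t$ and $\xi-\lambda\phi'(\xi)$ have the same sign, and $|t|\le|y|$. If $\zeta_0\ge0$, the iterates $x_n=(\xi_n,\zeta_n)$ satisfy $\zeta_n\ge0$ and

$$\begin{aligned}\xi_{n+1}&=(1-\alpha_n)\xi_n+\alpha_nu+\mu_n(y_n-\xi_n)\\&=(1-\alpha_n)\xi_n+\alpha_nu-w_n\big(\phi'(\xi_n)+B[t_n]^\rho\big),\\ \zeta_{n+1}&=(1-\alpha_n)\zeta_n+B'w_n|t_n|^{1+\rho}.\end{aligned} \tag{2.12}$$

Summing the last equation shows that $x_n\to0$ would imply

$$\sum_{n\le N}w_n|t_n|^{1+\rho}=o(A_N). \tag{2.13}$$

**Step 3. Condition (ii) is necessary.** If (ii) fails, then $\lambda_n\to\infty$ and $\lambda_n(\alpha_n/\mu_n)^\nu\ge c_0>0$. Take $\sigma=\rho=\nu$, $B=u=1$ and $x_0=0$. Suppose that $x_n\to0$.

By (2.11), $|t_n|^\nu\le|\xi_n|/\lambda_n+|\phi'(\xi_n)|\to0$. For large $n$, (2.11) then gives $|y_n|\le2|t_n|+\lambda_n|t_n|^{2+\nu}$ and

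$$\frac L4|\xi_n|^\nu\le\frac L2|\xi_n|^\nu-\frac{|\xi_n|}{\lambda_n}\le\frac{|y_n|}{\lambda_n}+|t_n|^\nu\le4|t_n|^\nu .$$

Hence there is a constant $C$ such that, for large $n$,

$$\mu_n|y_n-\xi_n|\le C\mu_n|t_n|+w_n|t_n|^{1+\nu}.$$

Let $\varepsilon>0$. If $\mu_n|t_n|>\varepsilon\alpha_n$, then $\lambda_n|t_n|^\nu\ge c_0\varepsilon^\nu$. So for every $n$,

$$\mu_n|t_n|\le\varepsilon\alpha_n+\frac{w_n|t_n|^{1+\nu}}{c_0\varepsilon^\nu}.$$

As $\varepsilon$ is arbitrary, (2.13) gives $\sum_{n\le N}\mu_n|y_n-\xi_n|=o(A_N)$. On the other hand, (2.12) gives

$$\sum_{n\le N}\mu_n(\xi_n-y_n)=\sum_{n\le N}\alpha_n(1-\xi_n)-\xi_{N+1}=(1+o(1))A_N .$$

This is a contradiction.

**Step 4. Condition (iii) is necessary when $l\ge b$.** Suppose that (iii) fails. Take $H=\mathbb R$, $g=0$ and $h=0$, so that $x_{n+1}=(1-\alpha_n)x_n-w_nf'(x_n)$ with $w_n\ge w_0>0$.

If $\nu<1$, take $f=\phi_\nu$. Each iteration map is finite-to-one, so only countably many initial points ever reach $0$. Choose any other $x_0$. There is a fixed neighbourhood of $0$ in which $|x_{n+1}|\ge\frac12Lw_0|x_n|^\nu-|x_n|\ge2|x_n|$. So $x_n$ does not tend to $z=0$.

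If $\nu=1$, take $f(x)=L'x^2/2$ and $x_0=1$. When $l=b$, let $L'=L$. When $l>b$, choose $L'\in(0,L]$ so that no factor $1-\alpha_n-w_nL'$ vanishes. In both cases these factors are nonzero and eventually at most $-1$. So $x_n$ does not tend to $0$.

**Step 5. Condition (iii) is necessary when $l<b$.** If (iii) fails, then $0<2(b-l)\le(1-\nu)(a+b)$. In Step 2 take

$$\sigma=1-\frac{2(b-l)}{a+b}\in[\nu,1),\qquad\rho=\sigma\,\frac{a+b}{a-b},\qquad u=0.$$

The constant $B$ is chosen below. Put $X_n=(Lw_n/4)^{1/(1-\sigma)}$ and $Y_n=X_n/\mu_n$. These are constant multiples of $(n+1)^{-(a+b)/2}$ and $(n+1)^{-(a-b)/2}$, respectively. So both tend to $0$, and there are $C_1,C_2>0$, independent of $B$, with

$$\tfrac L2w_nX_n^\sigma=2X_n,\qquad w_nY_n^\rho=C_1X_n,\qquad X_nY_n=C_2\alpha_n .$$

The function $\psi(r)=2r^\sigma-r$ satisfies $\psi(1)=1$ and $|\psi'(1)|<1$. Hence there is a compact interval $J\subset[1/2,2]$, containing $1$, that $\psi$ maps into the interior of $J$.

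Put $r_n=|\xi_n|/X_n$. If $r_n\in J$ and $2X_n\le1$, then

$$|\xi_n-\lambda_n\phi'(\xi_n)|=(2r_n^\sigma-\mu_nr_n)Y_n\in[Y_n/2,\,4Y_n]. \tag{2.14}$$

By (2.11) and (2.12), we then have $|t_n|\le4Y_n$ and

$$\lambda_nB|t_n|^\rho\le4^\rho C_1B\,Y_n,\qquad\Big|\frac{|\xi_{n+1}|}{X_n}-\psi(r_n)\Big|\le2\alpha_n+4^\rho C_1B . \tag{2.15}$$

Since $X_n/X_{n+1}\to1$, we can fix a small $B$ with $4^\rho C_1B\le1/4$, and an index $N$, such that for all $n\ge N$ we have $2X_n\le1$ and $r_n\in J$ implies $r_{n+1}\in J$.

Start from $x_0=(\xi_0,0)$. Then $\xi_N$ is a continuous function of $\xi_0$ that vanishes at $\xi_0=0$. It tends to $+\infty$ with $\xi_0$, because $\xi_n\ge\lambda_nL/2$ implies $y_n\ge0$ and thus $\xi_{n+1}\ge\beta_n\xi_n$, where $\beta_n>0$. So some $\xi_0$ gives $r_N=1$. For this initial point, $r_n\in J$ for all $n\ge N$.

By (2.11), (2.14) and (2.15), $|y_n|\ge Y_n/4$ for $n\ge N$. Suppose that $x_n\to0$. Then eventually

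$$1+\zeta_n+\lambda_nB'|t_n|^{1+\rho}\le1+\zeta_n+Y_n^2\le2,$$

and hence $|t_n|\ge Y_n/8$. This gives $w_n|t_n|^{1+\rho}\ge8^{-1-\rho}C_1C_2\alpha_n$, which contradicts (2.13). □

**Remark 2.6.** For a given $l\ge0$, conditions (i)–(iii) can be met if and only if

$$l<\frac{2\nu^2}{1+3\nu}.$$

Indeed, eliminating $b$ from (ii) and (iii) gives $(1+3\nu)l<2\nu^2a\le2\nu^2$. Conversely, one can take $a=1$ and $b=(1+\nu)/(1+3\nu)$. Thus for Lipschitz gradients, power-law steps may grow like $n^l$ for any $l<1/2$, but not like $\sqrt n$.

The necessity statement in Theorem 2.5 concerns power-law parameters only. For general sequences, we close by showing that (e) cannot be removed from Theorem 2.1.

**Example 2.7.** *There are a planar problem with Lipschitz gradient and parameters satisfying (a)–(d) for which $\{x_n\}$ is unbounded.*

In Step 2 of the last proof take $\phi(\xi)=\xi^2/2$, $\rho=B=1$, $u=0$ and $x_0=(1,0)$. Formulas (2.11) and (2.12) remain valid, and $L=1$. We always use $\mu_n=1/(2\lambda_n)$ and $e_n=0$. For $k=3,4,\dots$ we perform two blocks of steps.

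The first block has $k$ steps with $\lambda_n=1$ and $\alpha_n=1/k$. Here $t_n=0$ and $\xi_{n+1}=(1/2-1/k)\xi_n$. So the properties $\xi_n\ne0$ and $\zeta_n\ge0$ are preserved.

The second block has $N_k$ steps with $\lambda_n=\Lambda$ and $\alpha_n=\Lambda^{-3}$. By (2.11),

$$\frac{1+\zeta}\Lambda\,t+t+\frac{t^3}2=\frac\xi\Lambda-\xi .$$

So one step depends continuously on $(\xi,\zeta,1/\Lambda)\in\mathbb R\times[0,\infty)\times[0,1]$. At $1/\Lambda=0$ it becomes

$$\xi=-t\Big(1+\frac{t^2}2\Big),\qquad\xi^+=\frac{1+t^2/4}{1+t^2/2}\,\xi,\qquad\zeta^+=\zeta+\frac{t^2}4 .$$

Along an orbit of this limit map that starts with $\xi\ne0$, the coordinate $\xi$ never vanishes and $\zeta\to\infty$. Indeed, if $\zeta$ stayed bounded, then $\sum t^2<\infty$. The first equation would give $\xi\to0$, while the second would keep $|\xi|$ bounded away from $0$. By continuity, we can choose $N_k$ and then $\Lambda\ge k$ so that the block ends with $\zeta>k$ and $\xi\ne0$.

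The resulting sequence is unbounded. Each first block contributes $1$ to $\sum\alpha_n$. Moreover $w_n=1/2$, $\lambda_n\ge1$ and $\alpha_n\lambda_n^2\to0$. Hence (a)–(d) hold.
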